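# Entropy Power and Brascamp–Lieb Inequalities for Coordinate-Free Data Valuations with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Without a validation set, a dataset can be valued by the volume of its feature matrix. Volume pays for redundant data, so one may ask whether another valuation can keep its structure and pay less. We study all positive valuations $\nu$ that are defined consistently in every feature dimension $d$, are continuous, ignore zero points and the order of the points, scale like volume under linear changes of the features, and have diminishing returns ($\log\nu$ is submodular). For this class we prove a transfer principle. Take any linear inequality that bounds a nonnegative combination of log-values of linearly pooled datasets from below by the providers' own log-values. If it always holds for volume, then it holds with the same constant for the whole class. In particular, $\nu^{2/d}$ is superadditive under pooling of full-rank datasets, however much they overlap, and volume is the pointwise smallest valuation in the class. The proof rests on a result of independent interest. The entropy power inequality, the entropic Brascamp–Lieb inequalities, and their unification by Anantharam, Jog, and Nair follow from Shannon's basic inequalities for linear forms in independent copies, together with the scaling rule and continuity. No underlying probability distribution is required.

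## 1 Introduction

Data marketplaces and collaborative learning need a rule that assigns a value to each provider's data [1, 18]. Rules based on model performance [10] require a validation set that all providers accept. Xu, Wu, Foo, and Low [21] avoided this requirement by valuing a data matrix $\mathbf X$ at its volume $\mathrm{Vol}(\mathbf X)=\det(\mathbf X^\top\mathbf X)^{1/2}$. Ratios of volumes do not depend on the linear encoding of the features, and the logarithm of volume has diminishing returns.

The same work observed that volume rewards replication, and proposed a robust variant that groups the data on a grid. It left open how to handle more sophisticated replication and what robustness must cost. Exact copies are only one form of redundancy: providers can also submit perturbed copies, synthetic data, or data that another provider already holds. The general question is whether a valuation can retain the structure of volume and still recognize that two datasets overlap.

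We answer this question negatively for *admissible* valuations (Definition 1). These are continuous, coordinate-free, consistent across dimensions, and log-submodular, and they ignore zero points and the order of the points. For every such $\nu$ and all full-rank datasets with $d$ features, the pooled dataset satisfies

$$\nu([\mathbf X;\mathbf Y])^{2/d}\ \ge\ \nu(\mathbf X)^{2/d}+\nu(\mathbf Y)^{2/d}.$$

This may be unexpected, because diminishing returns is an upper bound on what new data can add. Combined with the other axioms, it forces a sharp lower bound.

For volume, the inequality above is Minkowski's determinant inequality. The admissible class also contains differential entropies, for which it is the entropy power inequality (EPI) of Shannon and Stam [17, 20]. So a proof for the whole class has to establish the EPI without densities, Gaussian random variables, or a central limit theorem. We do this by constructing an object that behaves like Gaussian noise from the axioms themselves.

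Our contributions are:

- A transfer principle from volume to all admissible valuations, which gives superadditivity and identifies volume as the smallest of them (Sec. 3).
- A proof that the inequalities of Anantharam, Jog, and Nair [2] hold for every continuous functional that obeys Shannon's inequalities and the scaling rule and admits independent identical copies (Sec. 4).
- Examples showing that the class contains diffuse-prior information gain with Gaussian mixture noise, and that neither coordinate freedom nor diminishing returns can be dropped (Sec. 5).

## 2 Problem Setting and Notations

A *dataset* is a matrix $\mathbf X\in\mathbb R^{n\times d}$ of rank $d$, for any $n\ge d\ge1$. Its rows are data points and its columns are features. We write $[\mathbf X;\mathbf Y]$ for vertical stacking (pooling), $[\mathbf X,\mathbf Y]$ for horizontal stacking, and $\mathbf X\oplus\mathbf Y$ for the block-diagonal matrix. A *valuation* $\nu$ assigns a positive number to every dataset, and $f:=\log\nu$.

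**Definition 1 (Admissible Valuation).** *A valuation is admissible if it has the following properties.*

- **(A1) Symmetry and null points.** *Permuting the rows or appending a zero row does not change $\nu$.*
- **(A2) Coordinate freedom.** *$\nu(\mathbf XA)=|\det A|\,\nu(\mathbf X)$ for every invertible $A$.*
- **(A3) Diminishing returns.** *For every dataset $\mathbf X$ and all rows $\mathbf x,\mathbf x'$,*
$$f([\mathbf X;\mathbf x';\mathbf x])-f([\mathbf X;\mathbf x'])\le f([\mathbf X;\mathbf x])-f(\mathbf X).$$
- **(A4) Consistency across dimensions.** *$\nu([1])=1$ and $\nu(\mathbf X\oplus[1])=\nu(\mathbf X)$.*
- **(A5) Continuity.** *$\nu$ is continuous on the datasets of each fixed size.*

Volume is admissible. Axiom (A2) says that, with no validation set, no encoding of the features is preferred. Its exponent is a normalization. If the ratios $\nu(\mathbf X)/\nu(\mathbf Y)$ of a continuous valuation do not depend on the linear encoding, then $\nu(\mathbf XA)=|\det A|^p\nu(\mathbf X)$ for some $p$, and for $p>0$ we may pass to $\nu^{1/p}$. Axiom (A4) says that an unrelated feature, measured once by a point of its own, leaves the value unchanged.

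We call $\mathrm{ES}(\mathbf X):=\nu(\mathbf X)^{2/d}$ the *effective size* of $\mathbf X$. Under volume, $n$ points with identity second-moment matrix have effective size $n$.

## 3 Inequalities for Volume Transfer to All Admissible Valuations

### 3.1 The Transfer Principle

Suppose that $k$ providers hold datasets $\mathbf X_1,\dots,\mathbf X_k$ with $d_1,\dots,d_k$ features, and let $D:=\sum_id_i$. Split a matrix $A$ with $D$ rows into blocks $A^{(i)}$ of $d_i$ rows. Then

$$(\mathbf X_1\oplus\dots\oplus\mathbf X_k)A=[\mathbf X_1A^{(1)};\dots;\mathbf X_kA^{(k)}].$$

This is a *linearly pooled* dataset: each provider applies its own linear map to its features, and the results are stacked.

**Theorem 1 (Transfer Principle).** *Fix matrices $A_1,\dots,A_J$ with $D$ rows and full column rank, weights $c_j,a_i\ge0$, and $\kappa\in\mathbb R$. Consider the statement that*

$$\sum_{j}c_j\,f\big((\mathbf X_1\oplus\dots\oplus\mathbf X_k)A_j\big)\ \ge\ \sum_i a_i\,f(\mathbf X_i)+\kappa\tag{1}$$

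*for all datasets $\mathbf X_i$ with $d_i$ features. If it holds for volume, then it holds for every admissible valuation. Moreover, it holds for every admissible valuation with $\kappa=0$ whenever*

$$A_j^\top A_j=I\ \text{ for all }j\qquad\text{and}\qquad\sum_jc_jA_j^{(i)}A_j^{(i)\top}=a_iI\ \text{ for all }i.\tag{2}$$

All proofs are in Appendix A. For volume, (1) depends only on the Gram matrices $\Sigma_i=\mathbf X_i^\top\mathbf X_i$. It states that

$$\frac12\sum_jc_j\log\det(A_j^\top\Sigma A_j)\ \ge\ \frac12\sum_ia_i\log\det\Sigma_i+\kappa\quad\text{for all }\Sigma=\Sigma_1\oplus\dots\oplus\Sigma_k\succ0.\tag{3}$$

Hence the best constant in (1), over all admissible valuations and datasets of all sizes, is given by a finite-dimensional optimization.

### 3.2 Effective Size Is Superadditive

**Corollary 1 (Superadditivity).** *For every admissible valuation and all datasets $\mathbf X,\mathbf Y$ with the same number of features,*
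$$\mathrm{ES}([\mathbf X;\mathbf Y])\ge\mathrm{ES}(\mathbf X)+\mathrm{ES}(\mathbf Y).$$

**Corollary 2 (Minimality of Volume).** *For every admissible $\nu$ and every dataset $\mathbf X$, $\nu(\mathbf X)\ge\mathrm{Vol}(\mathbf X)$.*

**Arbitrary replication techniques.** Corollary 1 makes no assumption on how $\mathbf Y$ is related to $\mathbf X$. Suppose that a provider appends $c$ full-rank batches, generated in any way, each of effective size at least $\beta\,\mathrm{ES}(\mathbf X)$. Its value then grows by a factor of at least $(1+c\beta)^{d/2}$. Volume attains this factor when every batch is $\sqrt\beta\,\mathbf X$. By continuity, slightly perturbed copies have $\beta$ close to $1$.

**Incentives to collaborate.** Consider the cooperative game in which a coalition is worth the effective size of its pooled data. If every provider holds a full-rank dataset, each marginal contribution is at least the provider's own effective size. The Shapley value of this game is therefore individually rational under every admissible valuation.

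**Feature views.** With $k=1$, Theorem 1 gives $\nu(\mathbf X)\le\prod_j\nu(\mathbf XA_j)^{c_j}$ whenever the $A_j$ have orthonormal columns and $\sum_jc_jA_jA_j^\top=I$. This Brascamp–Lieb inequality bounds the value of a dataset by the values of overlapping views of its features.

## 4 Deriving Entropy Power Inequalities from Shannon's Inequalities

### 4.1 From Diminishing Returns to Shannon's Inequalities

A *tuple* is a finite row of vectors in a real vector space. It is *free* if its entries are linearly independent. For a tuple $T$ and a matrix $A$, $TA$ is the corresponding tuple of linear combinations.

**Definition 2 (Shannon Functional).** *A Shannon functional is a real function $h$ on the free tuples, with $h(\emptyset)=0$, such that*

- **(H1)** *$h(TA)=h(T)+\log|\det A|$ for every invertible $A$;*
- **(H2)** *$h(S,T)+h(S,U)\ge h(S,T,U)+h(S)$ whenever $(S,T,U)$ is free.*

*Finite-dimensional subspaces with bases $B_1,\dots,B_p$ are **independent** if their sum is direct and $h(B_1,\dots,B_p)=\sum_lh(B_l)$. Tuples are independent if their spans are. An infinite family is independent if all its finite subfamilies are.*

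By (H1), independence does not depend on the choice of bases.

**Definition 3 (Replicable Sources).** *A system of $k$ replicable sources for $h$ is a sequence of free $D$-tuples $Z^l=(Z^l_1,\dots,Z^l_k)$, $l\ge1$, where $Z^l_i$ has length $d_i$, such that*

- **(S1)** *the tuples $Z_i^l$, over all $i$ and $l$, are independent;*
- **(S2)** *for matrices $M$ of full column rank, $h((Z^{l_1},\dots,Z^{l_N})M)$ is continuous in $M$ and does not depend on the choice of distinct indices $l_1,\dots,l_N$.*

*We write $Z=(Z_1,\dots,Z_k)$ for $Z^1$.*

The model case is differential entropy on linear forms in i.i.d. copies of $k$ independent random vectors, for instance finite mixtures of nondegenerate Gaussians. Valuations give another case.

**Lemma 1 (Valuations Are Shannon Functionals).** *Let $\nu$ be admissible, and regard a dataset as the tuple of its columns. Then $f$ is a Shannon functional on the space of finitely supported real sequences. Copies of $\mathbf X_1\oplus\dots\oplus\mathbf X_k$ on disjoint sets of rows form a system of replicable sources.*

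The idea is that a very long data point along one feature has the effect of deleting that feature. This turns submodularity in the rows into submodularity in the columns.

### 4.2 From Shannon's Inequalities to Gaussian Extremality

**Theorem 2 (Gaussian Extremality for Shannon Functionals).** *Let $h$ be a Shannon functional with a system of replicable sources, and let $A_j,c_j,a_i,\kappa$ be as in Theorem 1. If the determinant inequality (3) holds, then*

$$\sum_jc_j\,h(ZA_j)\ \ge\ \sum_ia_i\,h(Z_i)+\kappa.\tag{4}$$

For differential entropy, (4) is the inequality of [2]. It contains the EPI, the Zamir–Feder inequality [22], and the entropic Brascamp–Lieb inequalities [7]. The classical approach to such inequalities adds Gaussian noise to every source, but a Shannon functional need not contain anything resembling a Gaussian. Our main step supplies a substitute.

**Proposition 1 (Adjoining Gaussian Noise).** *Under the hypotheses on $h$ in Theorem 2, there is a Shannon functional $F$ on the space whose basis consists of the entries of $Z$ and new vectors $g_1,g_2,\dots$, such that:*

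- **(G1)** *$Z_1,\dots,Z_k,g_1,g_2,\dots$ are independent under $F$, and $F(g_p)=0$.*
- **(G2)** *For every $m$, $F$ is invariant under the linear maps that act orthogonally on $g_1,\dots,g_m$ and fix the other basis vectors.*
- **(G3)** *$F(ZA)\le h(ZA)$ for every $A$ of full column rank, and $F(Z_i)=h(Z_i)$.*
- **(G4)** *If $S=ZA$ is a free $r$-tuple and $G=(g_1,\dots,g_r)$, then $F(S+\varepsilon G)\to F(S)$ and $F(G+\varepsilon S)\to0$ as $\varepsilon\downarrow0$.*

To build $F$, we mix $N$ copies of the sources by a random rotation and condition on a random number of the rotated copies. The next copy serves as the signal, and the following ones supply the noise. Rotation invariance of the noise comes from the Haar measure, and its independence emerges from the chain rule as $N\to\infty$. The construction changes the functional on the signal. By (G3), it can only decrease the left side of (4) and it preserves the right side, so it suffices to prove (4) for $F$.

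**Proposition 2 (Isotropic Case).** *Under the same hypotheses on $h$, condition (2) implies (4) with $\kappa=0$.*

We prove this by showing that the gap in (4) for $F$ is nonincreasing as noise is added and tends to zero. Theorem 2 then follows by a perturbation and a change of coordinates.

## 5 Examples and Discussion

Let $\xi=(\xi_1,\dots,\xi_n)$ have i.i.d. entries whose law is a finite mixture of nondegenerate Gaussians. Scale them so that the differential entropy $H(\xi_1)$ is $0$.

**Entropy of a random combination of the data.** The valuation with $f(\mathbf X)=H(\mathbf X^\top\xi)$ is admissible. Axiom (A3) is the submodularity of the entropy of independent sums [11, 13], and the other axioms are direct.

**Information gain.** Consider labels $\mathbf y=\mathbf X\mathbf w+\xi$ with an independent prior $\mathbf w\sim\mathcal N(0,\sigma^2I)$. Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the column space of $\mathbf X$. The diffuse-prior limit of the information gain criterion of [18] is

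$$f(\mathbf X)=\lim_{\sigma\to\infty}\Big[I(\mathbf w;\mathbf y)-\tfrac d2\log(2\pi e\sigma^2)\Big]=\log\mathrm{Vol}(\mathbf X)+H(Q^\top\xi).$$

It satisfies (A3) because the labels are conditionally independent given $\mathbf w$. The other axioms follow from the last expression.

Both examples equal volume when $\xi$ is Gaussian. Otherwise they exceed it at $\mathbf X=[1;1]$, by the equality case of the classical EPI. The admissible class is thus much larger than volume alone.

**Dropping an axiom.** The largest absolute $d\times d$ minor of $\mathbf X$ satisfies all axioms except (A3). The product of the sup norms of the columns satisfies all except (A2). Both are unchanged by replication, so Corollaries 1 and 2 fail without either axiom.

## 6 Related Work

Volume-based valuation and its replication problem come from [21], which also studies the submodularity of log-volume. Bilmes, Bhatt, and Das [5] study spectral valuations and their submodularity. Other works address replication through the payment rule [1, 6], whereas our results concern the valuation to which such a rule is applied. For volumes of convex bodies, a link between log-submodularity under sums and inequalities for projections, similar to Lemma 1, appears in [8]. Zonoid volume was recently shown not to be log-submodular [19].

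For differential entropy, the conclusion of Theorem 2 is known [2]. To our knowledge, its derivation for abstract functionals is new, even for the EPI. It does not follow formally from the probabilistic statement, since Shannon's inequalities do not characterize entropy [23]. Submodularity and data processing are known to give entropic sumset inequalities [12, 13], and Lemma 2 collects standard arguments of this kind.

The closest proof of the EPI is Rioul's [16]. It uses data processing and a Gaussian perturbation, and takes Gaussian variables and their analytic properties as given. Our proof of Proposition 2 follows the interpolation of Stam [20] and Rioul. Rotating independent copies and conditioning is the doubling method of [9, 2], which relies on probabilistic characterizations of Gaussians or limit theorems. The approximate Gaussianity of a random linear measurement given earlier ones is studied by Reeves and Pfister [14, 15], and it motivated Proposition 1. The reduction to (2) at a Gaussian extremizer is standard [3, 4].

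## 7 Conclusion and Future Work

Among admissible valuations, volume is the smallest and determines the best constant in every inequality of the form (1). A valuation under which overlapping datasets have less than their total effective size must give up one of (A1)–(A5). The underlying reason is that these axioms imply Shannon's inequalities, which together with scaling and continuity already force the EPI.

Our proof uses the axioms in arbitrarily high dimensions. We do not know whether Corollary 1 holds for valuations defined in only one dimension $d\ge2$, or whether continuity can be removed from Theorem 2. We also leave open whether effective size is always fractionally superadditive, which would give the pooling game a nonempty core.

# A Proofs and Derivations

## A.1 Rules for Shannon Functionals

For a free tuple $(S,T)$, put $h(T\mid S):=h(S,T)-h(S)$ and $I(S;T):=h(T)-h(T\mid S)$. By (H1), $h(T\mid S)$ depends only on $\operatorname{span}S$ and on $T$ modulo this span, and $I(S;T)$ depends only on the two spans. We therefore also write subspaces in these positions. By (H2), further conditioning cannot increase $h(T\mid S)$, $h$ is subadditive, and $I$ is nonnegative and nondecreasing in each span, as long as the tuples involved remain jointly free.

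Let $S$ be free, and let $T$ be a tuple of the same length that is independent of $S$ but not necessarily free. Define the *gain*
$$\Delta(T\mid S):=h(S+T)-h(S).$$

**Lemma 2 (Basic Rules).**

*(a) Independence is preserved by passing to subspaces and by replacing groups of subspaces with their sums.*

*(b) $0\le\Delta(TA\mid SA)\le\Delta(T\mid S)$ for every $A$ of full column rank.*

*(c) If $S,T,U$ are independent, then $\Delta(T\mid S+U)\le\Delta(T\mid S)$. Hence $\Delta(T+U\mid S)\le\Delta(T\mid S)+\Delta(U\mid S)$.*

*(d) If $S=(S_1,\dots,S_p)$ has independent blocks and $T$ is split in the same way, then $\Delta(T\mid S)\le\sum_l\Delta(T_l\mid S_l)$.*

***Proof of Lemma 2.*** (a) Subspaces $W_1,\dots,W_p$ with direct sum are independent exactly when $\sum_lI(W_l;W_1+\dots+W_{l-1})=0$. Each term is nonnegative and monotone, so independence passes to subspaces, including zero subspaces. Thus $h$ is additive on every subfamily, which gives the claim about groups.

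(b) Let $W=\operatorname{span}T$. Since $h((S+T)A\mid W)=h(SA\mid W)=h(SA)$,
$$\Delta(TA\mid SA)=I((S+T)A;W)\le I(S+T;W)=\Delta(T\mid S).$$
The first equality also gives nonnegativity.

(c) Let $B$ be a basis of $\operatorname{span}U$. Using (a),
$$\Delta(T\mid S+U)=I(S+T+U;W)\le I((S+T,B);W)=h(S+T,B)-h(S,B)=\Delta(T\mid S).$$
The second claim follows from $\Delta(T+U\mid S)=\Delta(U\mid S)+\Delta(T\mid S+U)$.

(d) We have $h(S+T)\le\sum_lh(S_l+T_l)$ and $h(S)=\sum_lh(S_l)$. $\square$

***Proof of Lemma 1.*** By (A1), $f$ is well defined on free tuples of finitely supported sequences. Set $f(\emptyset)=0$. Then (H1) is (A2).

Let $[\mathbf X,\mathbf Y]$ be a dataset in which $\mathbf Y$ has $b$ columns. By (A2), (A5), and (A4), as $t\to\infty$,

$$f\begin{pmatrix}\mathbf X&\mathbf Y\\0&tI_b\end{pmatrix}-b\log t=f\begin{pmatrix}\mathbf X&\mathbf Y/t\\0&I_b\end{pmatrix}\longrightarrow f(\mathbf X\oplus I_b)=f(\mathbf X).\tag{5}$$

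If $\mathbf X$ has no columns, the limit is $f(I_b)=0$ by (A1) and (A4).

Applying (A3) one row at a time gives
$$f([K;B])+f([K;C])\ge f([K;B;C])+f(K)$$
for every dataset $K$ and all matrices $B,C$ of the same width. Take $K=[S,T,U]$, $B=[0,tI,0]$, and $C=[0,0,tI]$. The terms in $\log t$ cancel, and (5) gives $f([S,U])+f([S,T])\ge f(S)+f([S,T,U])$. This is (H2).

The coordinate axes are independent because $f(I_n)=0$ for all $n$. By Lemma 2(a), tuples supported on disjoint sets of rows are independent, which gives (S1). Finally, (S2) follows from (A1) and (A5). $\square$

## A.2 Adjoining Gaussian Noise

We first add a scalar source. Let $\zeta^l$ be the first entry of $Z^{2l}$, multiplied by a positive constant chosen so that $h(\zeta^l)=0$. The tuples $(Z^{2l-1},\zeta^l)$ form a system of $k+1$ replicable sources. Rename them $Y^l=(Z^l,\zeta^l)$ and put $Y=(Z,\zeta):=Y^1$. For $u\in\mathbb R^N$, write $Y^u=(Z^u,\zeta^u):=\sum_lu_lY^l$.

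**Lemma 3 (Sublinear Increments).** *For every matrix $A$ with $D+1$ rows and full column rank, there is a sequence $b_N(A)=o(N)$ such that*
$$\big|h(Y^{v_{s+1}}A\mid Y^{v_1},\dots,Y^{v_s})\big|\le b_N(A)$$
*for every orthonormal basis $v_1,\dots,v_N$ of $\mathbb R^N$ and every $0\le s<N$.*

***Proof of Lemma 3.*** Let $A$ have $r$ columns, and put $u=v_{s+1}$ and $Y^*=Y^{N+1}$. By (S2),
$$\omega_A(\varepsilon):=\max_{|t|\le\varepsilon}\Delta(tY^2A\mid Y^1A)\longrightarrow0\quad\text{as }\varepsilon\downarrow0.$$

*Upper bound.* By Lemma 2(b), (H1), and Lemma 2(c),

$$h(Y^uA)\le h(Y^uA+\varepsilon^{-1}Y^*A)\le r\log(1/\varepsilon)+h(YA)+N\omega_A(\varepsilon).\tag{6}$$

Divide by $N$, let $N\to\infty$, and then let $\varepsilon\downarrow0$. This gives an upper bound $o(N)$ that is uniform in $u$, and conditioning preserves it.

*Lower bound.* Let $R$ consist of all $Y^{v_p}$ with $p\ne s+1$, and let $S=Y^u+\varepsilon Y^*$. The tuple $(R,S)$ is an orthogonal transform of $(Y^l+\varepsilon u_lY^*)_{l\le N}$. Hence
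$$h(R,S)\le Nh(Y)+N\omega_I(\varepsilon).$$
Also, $h(R,S,Y^u)=h(R,Y^u,\varepsilon Y^*)=(N+1)h(Y)+(D+1)\log\varepsilon$. Therefore
$$h(Y^u\mid R)\ge h(Y^u\mid R,S)\ge h(Y)+(D+1)\log\varepsilon-N\omega_I(\varepsilon),$$
and so $h(Y^u\mid R)\ge-o(N)$ uniformly. Complete $A$ to an invertible matrix $[A,A']$. Then
$$h(Y^uA\mid R)\ge h(Y^u\mid R)+\log|\det[A,A']|-h(Y^uA')\ge-o(N),$$
by (6) applied to $A'$. Conditioning on only part of $R$ cannot decrease the left side. $\square$

***Proof of Proposition 1.*** We construct $F$ on a space with one further basis vector $g_0$, and discard this vector at the end.

**Step 1: an averaged functional.** Fix $m$ and let $N>m$. Draw a Haar-distributed orthonormal basis $v_1,\dots,v_N$ of $\mathbb R^N$ and, independently, a uniform $s\in\{0,\dots,N-m-1\}$. Let $P$ be the span of $Y^{v_1},\dots,Y^{v_s}$. Define a linear map $\iota$ on $\operatorname{span}(Z,g_0,\dots,g_m)$ by
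$$\iota Z=Z^{v_{s+1}},\qquad\iota g_p=\zeta^{v_{s+1+p}}\quad(0\le p\le m).$$
This map is injective modulo $P$. For free $T$, set
$$F_N(T):=\mathbb E\,h(\iota T\mid P).$$
The expectation exists because, for each $s$, the integrand is continuous on the orthogonal group. Conditioning and averaging preserve (H1) and (H2), so $F_N$ is a Shannon functional.

Given $s$, an orthogonal change of $v_{s+1},\dots,v_{s+1+m}$ preserves the Haar measure and does not change $P$. Changes that fix $v_{s+1}$ show that $F_N$ satisfies (G2) for $g_1,\dots,g_m$. General changes show that the restriction of $F_N$ to $\operatorname{span}(g_0,\dots,g_m)$ is invariant under the full group $O(m+1)$.

For each of the $k+1$ sources, let $W_i$ be the span of its first $N$ copies. These spaces are independent, and $P=\bigoplus_i(P\cap W_i)$. If the tuples $T_i\subset W_i$ are free modulo $P$, then Lemma 2(a) gives

$$h(T_1,\dots,T_{k+1}\mid P)=\sum_ih(T_i\mid P\cap W_i)=\sum_ih(T_i\mid P).\tag{7}$$

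Thus $Z_1,\dots,Z_k$ and $\operatorname{span}(g_0,\dots,g_m)$ are independent under $F_N$.

**Step 2: the chain rule.** For fixed $0\le s<N$, put
$$e_s(A):=\mathbb E\,h(Y^{v_{s+1}}A\mid Y^{v_1},\dots,Y^{v_s}).$$
By independence and (H1), $h(Y^{v_1}A,\dots,Y^{v_N}A)=Nh(YA)$. Expanding the left side by the chain rule and enlarging the conditioning gives
$$\sum_{s=0}^{N-1}e_s(A)\le Nh(YA).$$
By (7), equality holds when $A$ selects a single source. By Lemma 3, deleting $m$ terms changes the sum by $o(N)$. As $N\to\infty$, we obtain

$$F_N((Z,g_0)A)\le h(YA)+o(1),\qquad F_N(Z_i)\to h(Z_i).\tag{8}$$

Now let $A$ select $\zeta$, so that $\sum_se_s(A)=0$. For $r\le m+1$, the chain rule and (7) give
$$F_N(g_0,\dots,g_{r-1})=\sum_{p=0}^{r-1}\frac1{N-m}\sum_{s=0}^{N-m-1}e_{s+p}(A)\longrightarrow0,$$
because each inner sum omits $m$ terms from a sum equal to zero. By orthogonal invariance and (H1), every $B$ of full column rank satisfies

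$$F_N((g_0,\dots,g_m)B)\to\log\mathrm{Vol}(B).\tag{9}$$

**Step 3: passing to a limit.** We claim that for each fixed free $T$, the limit superior and limit inferior of $F_N(T)$ lie in a bounded interval that does not depend on $m$.

First consider an upper bound for one nonzero vector $z+w$, with $z\in\operatorname{span}Z$ and $w\in\operatorname{span}(g_0,\dots,g_m)$. If $z=0$, use (9). If $w\in\mathbb Rg_0$, use (8). Otherwise $(z,w,g_0)$ is free, and
$$\begin{aligned}F_N(z+w)+F_N(g_0\mid z,w)&\le F_N(z+w)+F_N(w-g_0\mid z+w)\\&=F_N(z+g_0,\,w-g_0)\\&\le F_N(z+g_0)+F_N(w-g_0).\end{aligned}$$
Here $F_N(g_0\mid z,w)=F_N(g_0\mid w)$ by Step 1, so (8) and (9) give the upper bound. Subadditivity extends it to all free tuples.

For the lower bound, complete $T$ to a basis $(T,T')$ of a fixed space $\operatorname{span}(Z,g_0,\dots,g_{m_0})$. Then $F_N(T)\ge F_N(T,T')-F_N(T')$. By (H1), Step 1, (8), and (9), $F_N(T,T')$ converges to a limit that is the same for all $m\ge m_0$. This proves the claim.

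Define $F(T)$ by letting $N\to\infty$ and then $m\to\infty$ along a nonprincipal ultrafilter. These limits are finite and preserve linear equalities and inequalities. So $F$ is a Shannon functional that satisfies (G1)–(G3), and also

$$F((Z,g_0)A)\le h(YA),\qquad F((g_0,\dots,g_m)B)=\log\mathrm{Vol}(B).\tag{10}$$

The independent family in (G1) may include $g_0$.

**Step 4: continuity.** From now on, gains refer to $F$. Let $z\in\operatorname{span}Z$ and let $b$ be a row vector of length $D$. Since $F(g_0)=h(\zeta)=0$ and $F(Z)=h(Z)$, (10) and (S2) give, as $\varepsilon\downarrow0$,
$$\Delta(\varepsilon z\mid g_0)\le h(\zeta+\varepsilon z)\to0,\qquad\Delta(\varepsilon g_0b\mid Z)\le h(Z+\varepsilon\zeta b)-h(Z)\to0.$$

We transfer these estimates from $g_0$ to $g_p$ for $p\ge1$. By Lemma 2(b) and (c),

$$\begin{aligned}\Delta(\varepsilon^2z\mid g_p)&\le F(g_p+\varepsilon g_0+\varepsilon^2z)\\&=F(g_p+\varepsilon g_0)+\Delta(\varepsilon^2z\mid\varepsilon g_0+g_p)\\&\le\tfrac12\log(1+\varepsilon^2)+\Delta(\varepsilon z\mid g_0)\longrightarrow0.\end{aligned}\tag{11}$$

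Similarly,

$$\begin{aligned}\Delta(\varepsilon^2g_pb\mid Z)&\le\Delta(\varepsilon g_0b\mid Z)+\Delta(\varepsilon^2g_pb\mid Z+\varepsilon g_0b)\\&\le\Delta(\varepsilon g_0b\mid Z)+\tfrac12\log(1+\varepsilon^2)\longrightarrow0.\end{aligned}\tag{12}$$

The second inequality in (12) is Lemma 2(b) for the free tuple $(Z,g_0)$, the added tuple $(0,\varepsilon g_p)$, and the matrix $[I;\varepsilon b]$.

Finally, let $S=ZA=(z_1,\dots,z_r)$, and let $B$ be a left inverse of $A$ with rows $b_1,\dots,b_r$. Lemma 2 gives
$$0\le F(G+\varepsilon S)\le\sum_{p=1}^r\Delta(\varepsilon z_p\mid g_p),$$
$$0\le\Delta(\varepsilon G\mid S)\le\Delta(\varepsilon GB\mid Z)\le\sum_{p=1}^r\Delta(\varepsilon g_pb_p\mid Z).$$
Both sums tend to zero by (11) and (12). This proves (G4). $\square$

## A.3 Gaussian Extremality

***Proof of Proposition 2.*** Take $F$ from Proposition 1. For a free $r$-tuple $S$ in $\operatorname{span}Z$ and an $r\times r$ matrix $C\succeq0$, define
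$$\varphi_S(C):=F(S+(g_1,\dots,g_m)B),\qquad\text{where }B^\top B=C.$$
Two such matrices $B$ differ by an orthogonal matrix on the left after padding with zero rows. So $\varphi_S$ is well defined by (G2).

A sum of positive semidefinite matrices can be realized on disjoint groups of the $g_p$. Lemma 2(b) and (c) then give

$$0\le\varphi_S(C_2+C)-\varphi_S(C_2)\le\varphi_S(C_1+C)-\varphi_S(C_1)\quad\text{for }C\succeq0,\ C_2\succeq C_1\succeq0.\tag{13}$$

Put $\chi_j(t):=\varphi_{ZA_j}(tI)$ and $\psi_i(t):=\varphi_{Z_i}(tI)$. By (13), these functions are nondecreasing and midpoint concave, hence concave. By (G4), they are continuous at $0$. We show that
$$\Phi(t):=\sum_jc_j\chi_j(t)-\sum_ia_i\psi_i(t)$$
is nonincreasing.

Let $A_j$ have $r_j$ columns, and put $P_{ij}:=A_j^{(i)}A_j^{(i)\top}$. Fix $t,\delta>0$. Take disjoint tuples $G,G'$ of the $g_p$, of lengths $D$ and $r_j$, and set
$$S=Z+\sqrt t\,G,\qquad T=\sqrt\delta\,G'A_j^\top.$$
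Since $A_j^\top A_j=I$, we have $\Delta(TA_j\mid SA_j)=\chi_j(t+\delta)-\chi_j(t)$. The $k$ blocks of $S$ are independent, so Lemma 2(b) and (d) yield

$$\chi_j(t+\delta)-\chi_j(t)\le\sum_i\big[\varphi_{Z_i}(tI+\delta P_{ij})-\varphi_{Z_i}(tI)\big].\tag{14}$$

Fix a positive integer $q$, put $n_j=\lfloor qc_j\rfloor$, and take $\delta$ so small that $qa_i\delta\le t$ for all $i$. For a given $i$, start from the matrix $(t-qa_i\delta)I$. Add the matrices $\delta P_{ij}$ one at a time, using the $j$th one $n_j$ times. By (2), every matrix reached is at most $tI$. By (13), each step increases $\varphi_{Z_i}$ by at least the corresponding bracket in (14), and the total increase is at most $\psi_i(t)-\psi_i(t-qa_i\delta)$. Summing over $i$ and using (14),
$$\sum_jn_j[\chi_j(t+\delta)-\chi_j(t)]\le\sum_i[\psi_i(t)-\psi_i(t-qa_i\delta)].$$

At any $t$ where all $\chi_j$ and $\psi_i$ are differentiable, divide by $q\delta$, let $\delta\downarrow0$, and then let $q\to\infty$. This gives $\Phi'(t)\le0$. Concave functions are locally absolutely continuous on $(0,\infty)$, and $\Phi$ is continuous at $0$. Hence $\Phi$ is nonincreasing on $[0,\infty)$.

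By (H1) and (G4), $\chi_j(t)-\frac{r_j}2\log t\to0$ and $\psi_i(t)-\frac{d_i}2\log t\to0$ as $t\to\infty$. Taking traces in (2) gives $\sum_jc_jr_j=\sum_ia_id_i$. So $\Phi(t)\to0$, and therefore $\Phi(0)\ge0$. By (G3),
$$\sum_jc_jh(ZA_j)-\sum_ia_ih(Z_i)\ge\Phi(0)\ge0.\qquad\square$$

***Proof of Theorem 2.*** For block-diagonal $\Sigma\succ0$, let
$$L(\Sigma):=\frac12\sum_jc_j\log\det(A_j^\top\Sigma A_j)-\frac12\sum_ia_i\log\det\Sigma_i.$$
By (3), $L\ge\kappa$. Since $L(t\Sigma)$ is affine in $\log t$ and bounded below, $L$ is invariant under scaling.

We perturb $L$ so that its infimum is attained. Let $w_1,\dots,w_D$ be the standard basis of $\mathbb R^D$, and let $w_0$ be the all-ones vector. Define the scale-invariant function
$$K(\Sigma):=\frac{D}{2(D+1)}\sum_{l=0}^D\log(w_l^\top\Sigma w_l)-\frac12\log\det\Sigma.$$
The largest of the numbers $w_l^\top\Sigma w_l$ is at least $\operatorname{tr}\Sigma/D$. Any $D$ of the vectors $w_l$ have determinant $\pm1$, so by Hadamard's inequality the other $D$ numbers have product at least $\det\Sigma$. Hence
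$$K(\Sigma)\ge\frac1{2(D+1)}\log\frac{(\operatorname{tr}\Sigma/D)^D}{\det\Sigma}\ge0.$$
On the set $\operatorname{tr}\Sigma=D$, this bound tends to infinity as $\Sigma$ approaches a singular matrix. So, for each $\eta>0$, $L+\eta K$ attains its minimum over the block-diagonal positive definite matrices, and this minimum is at least $\kappa$. Let $\Sigma$ now denote a minimizer.

The function $L+\eta K$ has the same form as $L$. The vectors $w_l$ join the list of matrices with weights $\eta D/(D+1)$, and each $a_i$ becomes $a_i+\eta$. Denote the enlarged data by $\tilde A_j,\tilde c_j,\tilde a_i$, and put $C_j:=\tilde A_j^\top\Sigma\tilde A_j$. The vanishing of the gradient in the $i$th block reads
$$\sum_j\tilde c_j\,\tilde A_j^{(i)}C_j^{-1}\tilde A_j^{(i)\top}=\tilde a_i\,\Sigma_i^{-1}.$$
Thus the matrices $\Sigma^{1/2}\tilde A_jC_j^{-1/2}$ satisfy (2) with the weights $\tilde c_j,\tilde a_i$.

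Because $\Sigma$ is block diagonal, the tuples $Z^l\Sigma^{-1/2}$ again form a system of replicable sources. Apply Proposition 2 to this system and these matrices. By (H1),
$$\sum_j\tilde c_j\Big[h(Z\tilde A_j)-\tfrac12\log\det C_j\Big]\ge\sum_i\tilde a_i\Big[h(Z_i)-\tfrac12\log\det\Sigma_i\Big].$$
Rearranging gives
$$\sum_j\tilde c_jh(Z\tilde A_j)-\sum_i\tilde a_ih(Z_i)\ge L(\Sigma)+\eta K(\Sigma)\ge\kappa.$$
The left side is affine in $\eta$ and does not involve $\Sigma$. Letting $\eta\downarrow0$ gives (4). $\square$

## A.4 Consequences for Data Valuation

***Proof of Theorem 1.*** Every positive definite matrix is the Gram matrix of a dataset, so (1) for volume is equivalent to (3). By Lemma 1, Theorem 2 applies with $h=f$ and $Z=\mathbf X_1\oplus\dots\oplus\mathbf X_k$. Since $f(Z_i)=f(\mathbf X_i)$ by (A1), its conclusion is (1). The last assertion follows in the same way from Proposition 2. $\square$

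***Proof of Corollary 1.*** Let $\lambda=\mathrm{ES}(\mathbf X)/(\mathrm{ES}(\mathbf X)+\mathrm{ES}(\mathbf Y))$. The single matrix $A_1=[\sqrt\lambda\,I;\sqrt{1-\lambda}\,I]$ satisfies (2) with $c_1=1$, $a_1=\lambda$, and $a_2=1-\lambda$. Apply Theorem 1 to $\mathbf X_1=\mathbf X/\sqrt\lambda$ and $\mathbf X_2=\mathbf Y/\sqrt{1-\lambda}$. The pooled dataset is $[\mathbf X;\mathbf Y]$, and (A2) gives
$$f(\mathbf X_1)=f(\mathbf X_2)=\tfrac d2\log\big(\mathrm{ES}(\mathbf X)+\mathrm{ES}(\mathbf Y)\big).$$
So $f([\mathbf X;\mathbf Y])$ is at least this common value. $\square$

***Proof of Corollary 2.*** Write $\mathbf X=QB$, where $Q\in\mathbb R^{n\times d}$ has orthonormal columns and $|\det B|=\mathrm{Vol}(\mathbf X)$. Take $n$ providers, each holding the dataset $[1]$. Condition (2) holds with $A_1=Q$, $c_1=1$, and $a_i$ equal to the squared norm of the $i$th row of $Q$. Theorem 1 gives $f(Q)\ge0$. By (A2), $\nu(\mathbf X)=|\det B|\,\nu(Q)\ge\mathrm{Vol}(\mathbf X)$. $\square$
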